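\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definitions}[theorem]{Definitions}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\BR}{\underline{\mathrm{R}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\MM}[3]{\langle #1\times #2\times #3\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact border ranks for an infinite family of\\
matrix products with a zero block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hook is a $(p+1)\times(q+1)$ matrix that vanishes outside its first row and
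its first column. We prove that, over every field, the product of a hook by a
full matrix with $n\ge2$ columns has border rank exactly $kn^2+2n+1$ when
$p+q=k(2n-1)+2$ with $k\ge1$ and $|p-q|\le k$. For $n=2$, we determine the border
rank for all $p$ and $q$. The same proof gives the exact border rank of a
four-parameter family of direct sums of two matrix multiplication tensors.
Furthermore, we give lower and upper bounds for a zero block of any size. In
particular, the partial $5\times5$ product that Sedoglavic and Smirnov
approximate with $55$ multiplications requires at least $34$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate algorithms for matrix multiplication began with a zero entry. Bini,
Capovani, Romani and Lotti~\cite{BCRL} used five multiplications to approximate
a $2\times2$ product in which one entry of a factor vanishes. Sedoglavic and
Smirnov~\cite{SS} obtained their bound $89$ for $5\times5$ matrices in the same
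spirit. Their main ingredient, found by numerical optimization, uses $55$
multiplications when the first factor has a $3\times3$ zero block.

We ask how much can be gained from a zero block. Let us first fix the terminology.

\begin{definitions}\label{def:main}
Let $\F$ be any field and let $\K=\F((\eps))$. An \emph{approximate scheme of
length $r$} for a trilinear form $\cT$ over $\F$ is an identity
\begin{equation}\label{eq:scheme}
\cT_\eps(A,B,C):=\sum_{s=1}^r\alpha_s(A)\,\beta_s(B)\,\gamma_s(C)
=\cT(A,B,C)+O(\eps),
\end{equation}
where $\alpha_s,\beta_s,\gamma_s$ are linear forms with coefficients in $\K$.
The \emph{border rank} $\BR(\cT)$ is the least such $r$. We write $\MM mnp$ for
the form $\mathrm{Trace}(ABC)$ with $A$ of size $m\times n$ and $B$ of size
$n\times p$. As in~\cite{SS}, $\{m\times n\times p:r\}$ denotes an approximate
scheme of length $r$ for this form.

For $u,v,n\ge1$ and $p,q\ge0$, let $\cL^{n}_{u,v;p,q}$ be the restriction of
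$\MM{(u+p)}{(v+q)}{n}$ to the matrices $A$ whose lower right $p\times q$ block
vanishes. Such a matrix consists of a $u\times v$ \emph{corner}, a $p\times v$
\emph{vertical arm} and a $u\times q$ \emph{horizontal arm}. The \emph{hook
product} is $\cH^n_{p,q}=\cL^n_{1,1;p,q}$. Finally,
\[
\cD^{n,\ell}_{p,q}=\MM p1n\oplus\MM1q\ell
\]
denotes the sum of these two products on disjoint sets of variables.
\end{definitions}

Up to permutations of rows and columns, the tensor of~\cite{BCRL} is
$\cH^2_{1,1}$ and that of~\cite{SS} is $\cL^5_{2,2;3,3}$. Setting the corner of
$\cH^n_{p,q}$ to zero gives $\cD^{n,n}_{p,q}$.

Partial products are well studied from the asymptotic point of
view~\cite{Sch,Vrana}, but few of their border ranks are known exactly. The
equality $\BR(\cH^2_{1,1})=5$ is proved in~\cite{LR}, and further zero patterns
in $2\times2$ by $2\times3$ products are treated in~\cite{BDHM}. For direct
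sums, Sch\"onhage~\cite{Sch} showed that $\cD^{n,1}_{p,(p-1)(n-1)}$ has border
rank $pn+1$ for $p,n\ge2$. There the lower bound is simply the number of
outputs. Pan's aggregation (see~\cite{Pan}) gives
$\BR(\cD^{n,\ell}_{\ell,n})\le n\ell+n+\ell$. Recent exact values above the
dimension bound were obtained one tensor at a time by border apolarity, for
$\MM223$ and $\MM233$ in~\cite{CHL} and for small cases of Sch\"onhage's sum of
three products in~\cite{Man}.

Our main result gives infinitely many exact values, which exceed all three
dimensions of the tensor by an unbounded amount.

\begin{theorem}\label{thm:main}
Let $n,\ell\ge2$, $k\ge1$ and $0\le i\le k$. Put
\[
p=k(\ell-1)+i+1,\qquad q=kn-i+1 .
\]
Over every field,
\[
\BR(\cD^{n,\ell}_{p,q})=kn\ell+n+\ell+1 .
\]
When $\ell=n$, the hook product has the same border rank:
$\BR(\cH^n_{p,q})=kn^2+2n+1$.
\end{theorem}

For $\ell=n$, the hypothesis says that $p+q=k(2n-1)+2$ and $|p-q|\le k$. For
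example, take an $11\times11$ matrix with a $10\times10$ zero block and multiply
it by an $11\times5$ matrix. This tensor has dimensions $21,55,55$ and rank
$105$. Its border rank is exactly $61$.

The lower bound holds for all hooks, and with two columns it settles every case.

\begin{theorem}\label{thm:hook}
Let $h=p+q+1$ be the number of entries of the hook. Over every field, the border
rank $r$ of $\cH^n_{p,q}$ satisfies
\begin{equation}\label{eq:hookbound}
(2n-1)\,r+\lfloor r/h\rfloor\ \ge\ n^2(h+1).
\end{equation}
Furthermore, for all $(p,q)\ne(0,0)$,
\[
\BR(\cH^2_{p,q})=\max\bigl\{\,2p+2,\ 2q+2,\ \lceil 4h/3\rceil+1\,\bigr\}.
\]
\end{theorem}

For arms of any width, the cost of the two arms together is bounded on both
sides by one function of their separate costs.

\begin{theorem}\label{thm:wide}
Define
\[
F(\rho,\sigma)=\max\Bigl\{\rho p,\ \sigma q,\
\frac{\rho\sigma\,(vp+uq)}{u\rho+v\sigma-uv}\Bigr\}.
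\]
Given schemes $\{m_1\times v\times n:r_1\}$ and $\{u\times m_2\times n:r_2\}$
over $\F$, we have
\[
F(n+v-1,\,n+u-1)\ \le\ \BR(\cL^n_{u,v;p,q})\ \le\
F\Bigl(\frac{r_1}{m_1},\frac{r_2}{m_2}\Bigr)+2r_1r_2+uvn^2 .
\]
\end{theorem}

For $u=v=1$, the classical schemes make the two sides differ by $3n^2$, for all
$p$ and $q$. For wider arms we do not claim that they match.

We also show that the tensor of~\cite{SS} has border rank at least $34$, and that
at least $50$ multiplications are needed if its two nested hooks are computed
separately. We do not lower the upper bounds $55$ and $89$ of~\cite{SS}.

\section{Trilinear forms of products with a zero block}\label{sec:forms}

Write $a$ for the corner of a hook, $x_1,\dots,x_p$ for its vertical arm and
$z_1,\dots,z_q$ for its horizontal arm. Let $y,b_1,\dots,b_q$ be the rows of $B$
and let $\lambda,c_1,\dots,c_p$ be the columns of $C$. Our two families are then
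instances of
\begin{equation}\label{eq:form}
\cT(A,B,C)=a\ip y\lambda+\sum_{i=1}^px_i\ip y{c_i}+\sum_{j=1}^qz_j\ip{b_j}\lambda,
\qquad y,c_i\in\F^n,\quad\lambda,b_j\in\F^\ell .
\end{equation}
For $\cH^n_{p,q}$ we take $\ell=n$. For $\cD^{n,\ell}_{p,q}$ we omit the
variable $a$ and the first term.

More generally, in $\cL^n_{u,v;p,q}$ we write $y$ for the first $v$ rows of $B$
and $\lambda$ for the first $u$ columns of $C$. All rows of the vertical arm
share $y$, and all columns of the horizontal arm share $\lambda$.

\begin{remark}
Exact algorithms gain nothing on a hook: the rank of $\cH^n_{p,q}$ is $hn$.
Indeed, the substitution method eliminates the $qn$ entries of the $b_j$, then
the $pn$ entries of the $c_i$, and removes one product each time. Setting
$x=z=0$ leaves $a\ip y\lambda$, which has rank $n$.
\end{remark}

\subsection{Constructing a block from two small tensors}

The next lemma lets one arm use products that are spent on the other. It
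combines Pan's aggregation of two monomials with Sch\"onhage's device of
auxiliary variables that sum to zero, and applies them to two arbitrary
decompositions.

\begin{lemma}\label{lem:block}
Consider two decompositions over $\K$,
\[
\cS(x,y,c)=\sum_{s=1}^{r}\alpha_s(x)\beta_s(y)\gamma_s(c),\qquad
\cS'(z,b,\lambda)=\sum_{t=1}^{r'}\alpha'_t(z)\beta'_t(b)\gamma'_t(\lambda),
\]
where $\alpha_1,\dots,\alpha_d$ is a basis of the span of all the $\alpha_s$.
Take independent arguments $x_t,c_t$ for $1\le t\le r'$ and $z_s,b_s$ for
$d<s\le r$. For $s\le d$, put $z_s=0$ and define $b_s$ by the relation
$\sum_{s=1}^r\alpha_s\otimes b_s=0$. Then, with $\delta$ an indeterminate,
\begin{multline}\label{eq:block}
\delta^{-2}\sum_{s,t}
\bigl(\alpha_s(x_t)+\delta\alpha'_t(z_s)\bigr)
\bigl(\beta_s(y)+\delta\beta'_t(b_s)\bigr)
\bigl(\gamma'_t(\lambda)+\delta^2\gamma_s(c_t)\bigr)\\
=\sum_{t=1}^{r'}\cS(x_t,y,c_t)+\sum_{s=d+1}^r\cS'(z_s,b_s,\lambda)+\Delta+O(\delta),
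\end{multline}
where
$\Delta=\sum_{s,t}\bigl(\delta^{-2}\alpha_s(x_t)+\delta^{-1}\alpha'_t(z_s)\bigr)
\beta_s(y)\gamma'_t(\lambda)$.
\end{lemma}

\begin{proof}
Expand the left side. The terms of degree $0$ in $\delta$ are the two sums on
the right. The terms of negative degree are $\Delta$ and
\[
\delta^{-1}\sum_t\gamma'_t(\lambda)\,\beta'_t\Bigl(\sum_s\alpha_s(x_t)\,b_s\Bigr),
\]
which vanishes by the choice of $b_1,\dots,b_d$.
\end{proof}

We call the left side of~\eqref{eq:block} a \emph{block}. Exchanging the roles
of $B$ and $C$, and of $\cS$ and $\cS'$, gives a second kind of block. In both
kinds the error $\Delta$ involves $B$ and $C$ only through $y$ and $\lambda$.
Hence the errors of any number of blocks can be cancelled together.

\section{New approximate algorithms}\label{sec:upper}

\subsection{Upper bound for hooks and direct sums}

Apply Lemma~\ref{lem:block} to the classical decompositions of $x\ip yc$ and
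$z\ip b\lambda$, with $\delta=\eps$. We get two blocks of $n\ell$ products each:
\begin{align*}
\tau_{\mathrm I}&=\eps^{-2}\sum_{s=1}^n\sum_{t=1}^\ell
(x_t+\eps z_s)(y_s+\eps b_{s,t})(\lambda_t+\eps^2c_{t,s}),
&z_1&=0,\quad b_1=-\sum_{s>1}b_s,\\
\tau_{\mathrm{II}}&=\eps^{-2}\sum_{s=1}^n\sum_{t=1}^\ell
(z_s+\eps x_t)(y_s+\eps^2b_{s,t})(\lambda_t+\eps c_{t,s}),
&x_1&=0,\quad c_1=-\sum_{t>1}c_t .
\end{align*}
The block $\tau_{\mathrm I}$ handles $\ell$ entries of the vertical arm and
$n-1$ entries of the horizontal arm. The block $\tau_{\mathrm{II}}$ handles
$\ell-1$ and $n$ entries respectively.

Put $y_+=\sum_sy_s$ and $\lambda_+=\sum_t\lambda_t$. The error of either block
has the form
\begin{equation}\label{eq:error}
\Delta=\lambda_+\sum_{s=1}^nf_s\,y_s+y_+\sum_{t=1}^\ell g_t\,\lambda_t ,
\end{equation}
where $f_s$ and $g_t$ are linear forms in $A$ with coefficients $O(\eps^{-2})$.
A sum of such errors has the same form.

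The following $n+\ell+1$ products cancel $\Delta$. They also handle one more
entry of each arm:
\begin{multline}\label{eq:base}
\sum_{s=1}^n(\eps^{-3}x-f_s)\,y_s\,(\lambda_++\eps^3c_s)
+\sum_{t=1}^\ell(\eps^{-3}z-g_t)\,(y_++\eps^3b_t)\,\lambda_t
-\eps^{-3}(x+z)\,y_+\lambda_+\\
=x\ip yc+z\ip b\lambda-\Delta+O(\eps).
\end{multline}
Here $c_s$ and $b_t$ are the coordinates of the vectors $c$ and $b$.

\begin{proposition}\label{prop:upper}
Let $k\ge1$, $0\le i\le k$ and $e_1,e_2\in\{0,1\}$. For $p=k(\ell-1)+i+e_1$ and
$q=kn-i+e_2$, we have
\[
\BR(\cD^{n,\ell}_{p,q})\le kn\ell+n+\ell-1+e_1+e_2 .
\]
When $\ell=n$, the same bound holds for $\cH^n_{p,q}$.
\end{proposition}

\begin{proof}
Take $i$ blocks $\tau_{\mathrm I}$ and $k-i$ blocks $\tau_{\mathrm{II}}$ on
disjoint parts of the arms, and let $\Delta$ be their total error.

If $e_1=e_2=1$, add~\eqref{eq:base}. If $(e_1,e_2)=(0,1)$, set $x=0$ and $c=0$
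in~\eqref{eq:base}. Its last product then merges with its first sum into
$-\sum_s(f_s+\eps^{-3}z)y_s\lambda_+$, which leaves $n+\ell$ products. The case
$(1,0)$ is symmetric. If $e_1=e_2=0$, subtract~\eqref{eq:error} directly. This
takes $n+\ell-1$ products, because
$\sum_sy_s\lambda_+=\sum_ty_+\lambda_t$.

When $\ell=n$, the corner costs nothing. In one block, add $\eps^2a$ to the
first factor of the products with $s=t$. This adds $a\ip y\lambda+O(\eps)$ to
the sum.
\end{proof}

For $k=1$ and $(p,q)=(\ell,n)$, the proposition recovers Pan's bound.

\subsection{Upper bound for arms of any width}

We now prove the upper bound of Theorem~\ref{thm:wide}. The case $p=q=0$ is
immediate, so we exclude it. Put
\[
\rho=r_1/m_1,\quad\sigma=r_2/m_2,\quad\theta=1-v/\rho,\quad\theta'=1-u/\sigma .
\]
The third term in $F=F(\rho,\sigma)$ equals $(vp+uq)/(1-\theta\theta')$.

Apply Lemma~\ref{lem:block} to the two given schemes. We take $\delta=\eps^N$
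with $N$ so large that the term $O(\delta)$ is $O(\eps)$. The first factors of
the first scheme span a space of dimension $d=vm_1$. So a block handles $r_2m_1$
rows of the vertical arm and $(r_1-vm_1)m_2$ columns of the horizontal arm.
Divided by its length $r_1r_2$, these numbers form the point
$P=(1/\rho,\theta/\sigma)$. A block of the second kind gives
$P'=(\theta'/\rho,1/\sigma)$.

The point $(p,q)/F$ lies in the polygon
\[
0\le\rho X\le1,\qquad0\le\sigma Y\le1,\qquad vX+uY\le1-\theta\theta'.
\]
The side $vX+uY=1-\theta\theta'$ of this polygon has endpoints $P$ and $P'$.
Hence $(p,q)/F$ is coordinatewise at most $wP+(1-w)P'$ for some $w\in[0,1]$.

Take $\lceil wF/(r_1r_2)\rceil$ blocks of the first kind and
$\lceil(1-w)F/(r_1r_2)\rceil$ of the second, and set the surplus variables to
zero. This covers both arms with at most $F+2r_1r_2$ products. The corner term
and all the errors involve only $A$, $y$ and $\lambda$. Together they need at
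most one product for each pair of an entry of $y$ and an entry of $\lambda$,
that is, $uvn^2$ products. \qed

\section{New lower bounds}\label{sec:lower}

We use repeatedly that the rank of a matrix over $\F[[\eps]]$ is at least the
rank of its reduction modulo $\eps$.

\subsection{Counting the multipliers of a scheme}

We attach a vector space to any approximate scheme for~\eqref{eq:form}. If the
scheme is short, a count of equations shows that this space is large. The shape
of the limit then shows that a large space forces a long scheme.

The space is related to the $(111)$ test of border apolarity~\cite{BB,CHL} and
to the $111$-algebra of~\cite{JLP}. It differs from them in two ways: it is
defined only on the shared variables $y$ and $\lambda$, and it is formed before
passing to the limit.

\begin{proposition}\label{prop:lower}
Suppose that the form~\eqref{eq:form} has an approximate scheme of length $r$.
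Then there is an integer
\begin{equation}\label{eq:m}
m\ \ge\ n\ell(p+q)+n^2+\ell^2-(n+\ell-1)\,r
\end{equation}
with the following property:
\begin{enumerate}
\item[\textup{(a)}] for $\cD^{n,\ell}_{p,q}$, we have $r\ge p+q+(m-2)\min(p,q)$;
\item[\textup{(b)}] for $\cH^n_{p,q}$, we have $r\ge m(p+q+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a scheme~\eqref{eq:scheme}. Let $\mathbf A,\mathbf B,\mathbf C$ be the
spaces of its three arguments over $\K$, so that $\dim\mathbf B=n+q\ell$ and
$\dim\mathbf C=\ell+pn$. Let $Y\subset\mathbf B$ be the subspace where all $b_j$
vanish, and $\Lambda\subset\mathbf C$ the subspace where all $c_i$ vanish. We
denote their elements by $y$ and $\lambda$.

If some $\beta_s$ vanishes on $Y$, add $\eps^Ny_1$ to it with $N$ large. This
preserves~\eqref{eq:scheme}, so we may assume that no $\beta_s$ vanishes on $Y$.

\smallskip\noindent\emph{Step 1: the space of multipliers.}
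Call a pair of linear maps $\Psi:Y\to\mathbf B$ and $\Xi:\Lambda\to\mathbf C$ a
\emph{multiplier} if there is $\mu\in\K^r$ such that
\begin{equation}\label{eq:mult}
\beta_s(\Psi y)=\mu_s\,\beta_s(y),\qquad
\gamma_s(\Xi\lambda)=\mu_s\,\gamma_s(\lambda)
\end{equation}
for all $s$, all $y\in Y$ and all $\lambda\in\Lambda$. These are $(n+\ell)r$
homogeneous linear equations in
\[
n(n+q\ell)+\ell(\ell+pn)+r
\]
unknowns $(\Psi,\Xi,\mu)$. By our assumption, $\Psi$ determines $\mu$. Hence the
dimension $m$ of the space of multipliers satisfies~\eqref{eq:m}.

The multipliers with entries in $\F[[\eps]]$ form a saturated submodule of a
free $\F[[\eps]]$-module. So they have a basis $(\Psi_e,\Xi_e)$, $1\le e\le m$,
whose reductions $(\overline\Psi_e,\overline\Xi_e)$ modulo $\eps$ are linearly
independent over $\F$. Let $\mu_e\in\K^r$ be the corresponding vectors. They may
have poles. Equation~\eqref{eq:mult} gives
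\begin{equation}\label{eq:move}
\begin{aligned}
\cT_\eps(A,\Psi_ey,C)&=\sum_s\mu_{e,s}\,\alpha_s(A)\beta_s(y)\gamma_s(C),\\
\cT_\eps(A,B,\Xi_e\lambda)&=\sum_s\mu_{e,s}\,\alpha_s(A)\beta_s(B)\gamma_s(\lambda).
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 2: their limits.}
By~\eqref{eq:move}, we have
$\cT_\eps(A,\Psi_ey,\lambda)=\cT_\eps(A,y,\Xi_e\lambda)$. Write
\[
\overline\Psi_ey=(Z_ey,\,P_{e,1}y,\dots,P_{e,q}y),\qquad
\overline\Xi_e\lambda=(Z'_e\lambda,\,Q_{e,1}\lambda,\dots,Q_{e,p}\lambda).
\]
Reducing the last equality modulo $\eps$ yields
\[
a\ip{Z_ey}\lambda+\sum_jz_j\ip{P_{e,j}y}\lambda
=a\ip y{Z'_e\lambda}+\sum_ix_i\ip y{Q_{e,i}\lambda},
\]
where the terms in $a$ are absent for the direct sum. Thus all $P_{e,j}$ and
$Q_{e,i}$ vanish, and the $m$ pairs $(Z_e,Z'_e)$ are linearly independent.

For the hook, we also get that $Z'_e$ is the transpose of $Z_e$. In that case
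the $Z_e$ are linearly independent, and so are the $Z'_e$.

\smallskip\noindent\emph{Step 3: a map of rank at most $r$.}
Let $\Theta$ be the linear map that sends $(A_1,\dots,A_m)\in\mathbf A^m$ to the
pair of bilinear forms
\[
(y,C)\mapsto\sum_e\cT_\eps(A_e,\Psi_ey,C),\qquad
(B,\lambda)\mapsto\sum_e\cT_\eps(A_e,B,\Xi_e\lambda).
\]
By~\eqref{eq:move}, both forms depend only on the same $r$ scalars
$\sum_e\mu_{e,s}\alpha_s(A_e)$. So $\Theta$ has rank at most $r$.

The matrix of $\Theta$ has entries in $\F[[\eps]]$. Write
$A_e=(a_e,x_e,z_e)$. The reduction $\overline\Theta$ sends $(A_1,\dots,A_m)$ to
the pair
\[
\sum_e\Bigl(a_e\ip{Z_ey}\lambda+\sum_ix_{e,i}\ip{Z_ey}{c_i}\Bigr),\qquad
\sum_e\Bigl(a_e\ip y{Z'_e\lambda}+\sum_jz_{e,j}\ip{b_j}{Z'_e\lambda}\Bigr).
\]
For the hook, $\overline\Theta$ is injective by Step 2. This proves (b).

For the direct sum, $\overline\Theta$ has rank $pd+qd'$, where $d$ and $d'$ are
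the dimensions of the spans of the $Z_e$ and of the $Z'_e$. Step 2 gives
$d+d'\ge m$. The pair of inclusions is a multiplier, with $\mu=(1,\dots,1)$, and
its reduction is a pair of identity matrices. So $d,d'\ge1$, and
\[
r\ge p+q+p(d-1)+q(d'-1)\ge p+q+(m-2)\min(p,q).
\]
This proves (a).
\end{proof}

\subsection{Exact border ranks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Proposition~\ref{prop:upper} with $e_1=e_2=1$. Since
$\cD^{n,n}_{p,q}$ is a restriction of $\cH^n_{p,q}$, it remains to prove the
lower bound for the direct sum.

Put $r_0=kn\ell+n+\ell+1$. From $p+q=k(n+\ell-1)+2$ we get
\[
(n+\ell-1)\,r_0=n\ell(p+q)+n^2+\ell^2-1 .
\]
Suppose that there is a scheme of length $r\le r_0-1$. Then~\eqref{eq:m} gives
$m\ge n+\ell$. Let $\nu=\min(n,\ell)\ge2$, so that $\min(p,q)\ge k(\nu-1)+1$. By
Proposition~\ref{prop:lower}(a),
\begin{align*}
r&\ge k(n+\ell-1)+2+(n+\ell-2)\bigl(k(\nu-1)+1\bigr)\\
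&=kn\ell+n+\ell+k(\nu-1)^2\ \ge\ r_0 .
\end{align*}
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hook}]
Inequality~\eqref{eq:hookbound} follows from~\eqref{eq:m} with $\ell=n$, because
$m\le\lfloor r/h\rfloor$ by Proposition~\ref{prop:lower}(b).

Now let $n=2$ and $h\ge2$. The flattenings in $C$ and in $B$ give $r\ge2p+2$ and
$r\ge2q+2$. If $r<2h$, then~\eqref{eq:hookbound} gives $3r\ge4h+3$. If $r\ge2h$,
the same inequality follows from $h\ge2$. Hence $r\ge\lceil4h/3\rceil+1$.

For the upper bound, transposition lets us assume $p\le q$. There are four cases.
\begin{itemize}
\item If $p=0$, the classical algorithm has length $2q+2$.
\item If $p\ge1$ and $q\ge2p+1$, apply Proposition~\ref{prop:upper} with $k=p$,
$i=0$ and $(e_1,e_2)=(0,1)$. It handles $\cH^2_{p,2p+1}$ with $4p+4$ products.
Each further entry costs two products, for a total of $2q+2$.
\item If $p=q=1$, the scheme of~\cite{BCRL} has length $5$.
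\item Otherwise $p\le q\le2p$ and $p+q=3k+e$ with $k\ge1$ and $e\in\{0,1,2\}$.
Take $(e_1,e_2)=(0,0)$, $(1,0)$ or $(1,1)$ respectively. The inequalities
$(p+q)/3\le p\le(p+q)/2$ show that $i=p-e_1-k$ lies between $0$ and $k$.
Proposition~\ref{prop:upper} gives the length
$4k+3+e=\lceil4h/3\rceil+1$.\qedhere
\end{itemize}
\end{proof}

\subsection{Lower bound for arms of any width}

For wider arms we use exterior powers of a space of polynomials, following the
Koszul flattenings of Landsberg and Ottaviani~\cite{LO}. The next lemma is a
variant of their injectivity statement. Let $W_v$ be the space of polynomials in
$X$ of degree at most $n+v-2$, and put $E_v=\bigwedge^{n-1}W_v$.

\begin{lemma}\label{lem:wedge}
If $\xi_1,\dots,\xi_v\in E_v$ satisfy $\sum_jX^{j+k-2}\wedge\xi_j=0$ for
$k=1,\dots,n$, then all $\xi_j$ vanish.
\end{lemma}

\begin{proof}
We may extend $\F$ so that it is infinite. By linearity,
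$\sum_j(X^{j-1}g)\wedge\xi_j=0$ for every $g$ of degree at most $n-1$. Take
$g=(X-t_1)\cdots(X-t_{n-1})$, and pair this relation with the evaluation
functionals at $t_0,t_1,\dots,t_{n-1}$. We get
\[
g(t_0)\sum_jt_0^{\,j-1}\,\xi_j(\mathrm{ev}_{t_1},\dots,\mathrm{ev}_{t_{n-1}})=0 .
\]
As $t_0$ is arbitrary, each
$\xi_j(\mathrm{ev}_{t_1},\dots,\mathrm{ev}_{t_{n-1}})$ vanishes. The evaluation
functionals span $W_v^*$, so $\xi_j=0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:wide}]
Write $\cL=\cL^n_{u,v;p,q}=\sum a_{ij}b_{jk}c_{ki}$. Define a linear map $w$
from linear forms in $B$ to $W_v$ by $w(b_{jk})=X^{j+k-2}$ for $j\le v$, and
$w(b_{jk})=0$ for $j>v$. Likewise put $w'(c_{ki})=X^{i+k-2}\in W_u$ for
$i\le u$, and $w'(c_{ki})=0$ for $i>u$.

To a product $\alpha\beta\gamma$ we associate the linear map
\[
A\otimes\xi\otimes\xi'\ \longmapsto\ \alpha(A)\,
\Bigl(\gamma\otimes\bigl(w(\beta)\wedge\xi\bigr)\otimes\xi',\ \
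\beta\otimes\xi\otimes\bigl(w'(\gamma)\wedge\xi'\bigr)\Bigr),
\]
where $\xi\in E_v$ and $\xi'\in E_u$. This expression is trilinear in
$(\alpha,\beta,\gamma)$. So it extends to a map $\Phi(\cT)$ that depends
linearly on the trilinear form $\cT$.

Put $M=\dim E_v\dim E_u$ and
\[
\theta=\frac{n-1}{n+v-1},\qquad\theta'=\frac{n-1}{n+u-1}.
\]
The kernel of $w(\beta)\wedge{}$ on $E_v$ has dimension at least
$\theta\dim E_v$. The kernel of $w'(\gamma)\wedge{}$ on $E_u$ has dimension at
least $\theta'\dim E_u$. Both components vanish on the tensor product of these
kernels. Hence $\Phi(\alpha\beta\gamma)$ has rank at most $(1-\theta\theta')M$.
Its two components have ranks at most $(1-\theta)M$ and $(1-\theta')M$.

An argument of $\Phi(\cL)$ is a family of elements
$\xi_{ij}\in E_v\otimes E_u$, one for each entry $a_{ij}$ outside the zero
block. By Lemma~\ref{lem:wedge}, the first component vanishes exactly when
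$\xi_{ij}=0$ for all $j\le v$. The second vanishes exactly when $\xi_{ij}=0$ for
all $i\le u$. So the components have ranks $v(p+u)M$ and $u(q+v)M$, and
$\Phi(\cL)$ is injective. Therefore
\begin{equation}\label{eq:wide}
\BR(\cL)\ \ge\ \max\Bigl\{(n+v-1)(p+u),\ (n+u-1)(q+v),\
\frac{uv+vp+uq}{1-\theta\theta'}\Bigr\}.
\end{equation}
The right side is at least $F(n+v-1,n+u-1)$.
\end{proof}

\begin{remark}
Keep the two rows, the two columns and the value $n=5$ of~\cite{SS}, and let the
first factor have size $N\times N$. Inequality~\eqref{eq:wide} and the
Hopcroft--Kerr scheme of length $40$ for $\MM525$~\cite{HK} give
\[
\tfrac{36}{5}(N-1)\ \le\ \BR(\cL^5_{2,2;N-2,N-2})\ \le\ \tfrac{64}{7}N+O(1).
\]
By the single-arm bound in the proof above, each arm alone needs at least
$6(N-2)$ products. So for large $N$, every algorithm that treats the two arms
separately is longer than ours.
\end{remark}

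\subsection{Lower bounds $34$ and $50$ for the partial $5\times5$ product}

The $16$ entries of the first factor of $\cL^5_{2,2;3,3}$ form two nested hooks,
with $9$ and $7$ entries. So this tensor is the sum of a copy of $\cH^5_{4,4}$
and a copy of $\cH^5_{3,3}$.

\begin{proposition}
Over every field, $\BR(\cL^5_{2,2;3,3})\ge34$. Moreover,
$\BR(\cH^5_{4,4})+\BR(\cH^5_{3,3})\ge50$.
\end{proposition}

\begin{proof}
For $h=9$, inequality~\eqref{eq:hookbound} reads $9r+\lfloor r/9\rfloor\ge250$,
so $r\ge28$. For $h=7$, it reads $9r+\lfloor r/7\rfloor\ge200$, so $r\ge22$.
This proves the second claim.

For the first claim, let $W$ be the space of polynomials of degree at most $3$.
Define a linear map $w$ from linear forms in $A$ to $W$. It vanishes on the
corner, and it sends the entry in position $(i,j)$ of either arm to $X^{i+j-2}$.
Associate to $\alpha\beta\gamma$ the Koszul flattening
\[
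B\otimes\xi\ \longmapsto\ \beta(B)\,\gamma\otimes\bigl(w(\alpha)\wedge\xi\bigr),
\qquad\xi\in\textstyle\bigwedge^2W .
\]
It has rank at most $3$.

The flattening of $\cL^5_{2,2;3,3}$ is the direct sum of five copies of each of
the maps
\[
K_1:\bigl(\textstyle\bigwedge^2W\bigr)^2\to\bigl(\bigwedge^3W\bigr)^3,\qquad
K_2:\bigl(\bigwedge^2W\bigr)^3\to\bigl(\bigwedge^3W\bigr)^2,
\]
both given by $(\xi_j)_j\mapsto\bigl(\sum_jX^{i+j-2}\wedge\xi_j\bigr)_i$.

The map $K_1$ is injective by Lemma~\ref{lem:wedge} with $v=2$ and $n=3$, so its
rank is $12$. Up to sign, the transpose of $K_2$ sends $(\eta_1,\eta_2)\in W^2$
to $\bigl(\sum_iX^{i+j-2}\wedge\eta_i\bigr)_{j\le3}$. If $(\eta_1,\eta_2)$ is in
its kernel, then $(\eta_1\wedge f,\eta_2\wedge f)$ is in the kernel of $K_1$ for
every $f\in W$. This forces $\eta_1=\eta_2=0$, so $K_2$ has rank $8$.

The total rank is $5(12+8)=100$. Hence $3r\ge100$ and $r\ge34$.
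\end{proof}

\section{Perspectives}

Theorem~\ref{thm:main} covers balanced hooks whose number of entries is
congruent to $3$ modulo $2n-1$. For $n=2$, the same lower bound is attained in
the other residue classes as well. We do not know whether this remains true for
$n\ge3$ when the arms are long and balanced.

For wider arms, Theorem~\ref{thm:wide} shows that its lower bound is attained to
first order as soon as the Koszul bound is attained to first order for each arm
separately. Exact values would require a version of
Proposition~\ref{prop:lower} with exterior powers.

Finally, the border rank of the partial $5\times5$ product of~\cite{SS} lies
between $34$ and $55$. Any scheme of length below $50$ has to mix its two nested
hooks.

\end{document}
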